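\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{Optimal Sparsifying Transforms for mmWave Communication under $\ell^p$-Norm Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A millimeter-wave (mmWave) signal reaches the basestation over few paths, and receivers with a uniform linear array expose this sparsity with a discrete Fourier transform (DFT). Taner and Studer measured sparsity by the $\ell^4$-norm and proved a local optimality property of the DFT for one path with a uniformly distributed angular frequency. Global optimality in that setting follows from recent work on ranging waveforms, which relies on the objective being a quartic polynomial. In this paper, we prove that the DFT globally maximizes the expected $p$th power of the $\ell^p$-norm over all unitary transforms, for every real $p\geq4$ and every array size, and we determine all maximizers. For large arrays, we remove the single-path and uniformity assumptions: the DFT is asymptotically optimal for any fixed number of paths and any joint density of their angles. Finally, we show that some restriction on the exponent is necessary. For every $0<p<2$, an explicit fast transform yields sparser outputs than the DFT once the array is large enough.
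\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} systems at millimeter-wave (mmWave) frequencies need large antenna arrays, and digital processing of all antenna signals is costly. Beamspace processing lowers this cost. The basestation (BS) applies a unitary transform that gathers the energy of each propagation path into a few outputs, and later stages work mainly with those outputs. For a uniform linear array (ULA), the customary transform is the discrete Fourier transform (DFT)~\cite{sayeed}.

Taner and Studer~\cite{taner} asked whether another unitary transform could do better, and formalized the question as an $\ell^4$-norm maximization problem. For independent, uniformly distributed angular frequencies, they showed that the DFT is a fixed point of a projected gradient method~\cite[Thm.~1]{taner}. For a single path, they showed that it is a local maximum along every Givens rotation~\cite[Thm.~2]{taner}. The single-path maximum is now known to be global~\cite{xiong}. These results concern one sparsity measure and one angular distribution, so they leave open how much the optimality of the DFT depends on these two choices.

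\subsection{Contributions}
We study the problem for general exponents and general angular distributions.
\begin{itemize}
\item For the single-path model of~\cite{taner}, we prove that the DFT is a global maximizer of the $\ell^p$ objective for every real $p\geq4$ and every array size. It is the only maximizer up to a frequency offset and the order and phases of the outputs (Theorem~\ref{thm:global}).
\item For every real $p\geq4$, we prove that the DFT is asymptotically optimal for multipath channels with an arbitrary joint angular density (Theorem~\ref{thm:multipath}).
\item For every $0<p<2$, including the $\ell^1$-norm, we prove that the DFT is suboptimal for all sufficiently large arrays (Theorem~\ref{thm:small}).
\end{itemize}
The first two results rest on a sharp weighted $L^p$ inequality for polynomials (Lemma~\ref{lem:sharp}). We do not settle the range $2<p<4$.

\subsection{Relevant Prior Art}
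Zhai \emph{et al.}~\cite{zhai} learn orthogonal dictionaries by maximizing the $\ell^4$-norm, and~\cite{taner} carries this approach over to unitary transforms and stochastic channel models. Other exponents $p>2$ are used for dictionary learning in~\cite{shen}.

By Parseval's identity, the single-path $\ell^4$ objective equals the total aperiodic autocorrelation energy of the rows of the transform. In this form, the problem also arises in ranging with orthogonal frequency-division multiplexing (OFDM). Liu \emph{et al.}~\cite{liu} proved local optimality of the Fourier basis and conjectured global optimality. Xiong \emph{et al.}~\cite{xiong} proved the conjecture and found all optimizers. Li and Yuan~\cite[Prop.~1]{li} then bounded the autocorrelation energy of a single vector by a weighted sum of its squared magnitudes. Their bound with equal lag weights is the case $p=4$ of Lemma~\ref{lem:sharp}, and we pass from vectors to unitary matrices as they do. A similar use of single-vector inequalities to certify optimal quantum measurements appears in~\cite{holevo}.

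The proofs in~\cite{xiong,li} use quartic identities that are unavailable for general~$p$. We argue instead from the first-order optimality condition of a worst-case vector, a strategy familiar from logarithmic Sobolev inequalities~\cite{rothaus}. Our main step is to test this condition against the Dirichlet kernel centered at the peak of the vector's beam pattern. The proof does not use the known case $p=4$.

\subsection{Notation}
We write vectors and matrices in boldface, and $j=\sqrt{-1}$. The group of $B\times B$ unitary matrices is $U(B;\C)$, and $\bF_B$ is the unitary DFT matrix. A complex permutation matrix is the product of a permutation matrix and a diagonal unitary matrix. For $p>0$, we put $\|\mathbf{x}\|_p^p=\sum_i|x_i|^p$. Integrals without limits are taken over $x\in[-B/2,B/2]$.

\subsection{Paper Outline}
Section~\ref{sec:model} describes the channel model. Section~\ref{sec:lp} states the optimization problem and the weighted inequality. Section~\ref{sec:opt} presents the three theorems, and Section~\ref{sec:concl} lists open questions. The appendices contain the proofs.

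\section{System Model}\label{sec:model}

\subsection{Channel Model}
For a ULA with $B\geq2$ antennas and $L$ far-field paths, the channel vector is
\begin{equation}\label{eq:model}
\vy=\sum_{\ell=1}^L\alpha_\ell\,\vv(\Omega_\ell),\qquad
\vv(\omega)=\big[1,e^{j\omega},\dots,e^{j(B-1)\omega}\big]^{\mathrm T}.
\end{equation}
The gains $\alpha_\ell\in\C$ may be random, and the random angular frequencies $\Omega_\ell$ are taken modulo $2\pi$. In the \emph{uniform line-of-sight (LoS) model}, we have $L=1$, and $\Omega_1$ is uniform on $[0,2\pi)$ and independent of $\alpha_1$. The gain then only scales the objective, so we normalize $\E|\alpha_1|^p=1$ for the exponent $p$ under study.

\subsection{Beamspace Representation}
The BS computes $\bA\vy$ with $\bA\in U(B;\C)$, which keeps white noise white. To a row $\va^{\mathrm T}$ of $\bA$, or to any $\va\in\C^B$, we assign the \emph{beam pattern}
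\begin{equation}\label{eq:pattern}
f_{\va}(x)=\frac1{\sqrt B}\sum_{b=1}^B a_be^{j\pi\tau_bx},\qquad \tau_b=\frac{2b-B-1}{B}.
\end{equation}
Then $|\va^{\mathrm T}\vv(\omega)|=\sqrt B\,|f_{\va}(B\omega/2\pi)|$ and $\int|f_{\va}|^2=\|\va\|_2^2$. We call $f_{\va}$ a unit pattern if $\|\va\|_2=1$. Translates, real parts, and imaginary parts of patterns are again patterns. Up to phase, the patterns of the DFT are translates of the Dirichlet kernel
\begin{equation}\label{eq:D}
D(x)=\frac1B\sum_{b=1}^B\cos(\pi\tau_bx)=\frac{\sin\pi x}{B\sin(\pi x/B)}.
\end{equation}
This is a unit pattern, and every pattern $f$ satisfies $\int fD=f(0)$ and $\int fD'=-f'(0)$.

\section{$\ell^p$-Norm as a Measure of Sparsity}\label{sec:lp}

\subsection{Problem Setup}
We define
\begin{equation}
\hat g_p(\bA)=\E\|\bA\vy\|_p^p .
\end{equation}
Since $\|\bA\vy\|_2$ does not depend on $\bA$, sparse outputs correspond to large values of $\hat g_p$ when $p>2$ and to small values when $p<2$. For $p>2$, we therefore consider
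\begin{equation}\label{eq:O}
\underset{\bA}{\text{maximize}}\ \ \hat g_p(\bA)\quad\text{subject to}\quad\bA\in U(B;\C).\tag{O}
\end{equation}
The problem of~\cite{taner} is the case $p=4$. In the uniform LoS model, a matrix with rows $\va_i^{\mathrm T}$ has
\begin{equation}\label{eq:rows}
\hat g_p(\bA)=B^{p/2-1}\sum_{i=1}^B\int|f_{\va_i}|^p .
\end{equation}

\subsection{A Sharp Bound for a Single Beam}
A tapered row can contribute more to~\eqref{eq:rows} than a row of the DFT, so a constant bound on each term cannot be tight. We bound each term by a weighted sum of the powers $|a_b|^2$ instead. Define
\begin{equation}\label{eq:weights}
I=I_B=\int|D|^p,\qquad d_b=\int|D|^{p-2}D\cos(\pi\tau_bx),\qquad
\lambda_b=\frac p2\,d_b-\frac{p-2}2\,I .
\end{equation}
We have $\lambda_b=\lambda_{B+1-b}$, and~\eqref{eq:D} gives
\begin{equation}\label{eq:trace}
\sum_{b=1}^B\lambda_b=BI .
\end{equation}
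Our first lemma bounds these weights from below. It also shows that a pattern with a double zero at the origin overlaps little with $D$.

\begin{lemma}[Estimates for the Dirichlet Kernel]\label{lem:est}
Let $p\geq4$ and $B\geq3$. Set $(\beta,C)=(5/6,\,0.96)$ if $B=3$ and $(\beta,C)=(1/2,\,0.645)$ if $B\geq4$. For a real unit pattern $h$ with $h(0)=h'(0)=0$, put
\[
X=\int|D|^{p-2}Dh,\qquad Y=\int|D|^{p-2}h^2 .
\]
Then
\[
\text{\rm(a)}\ \ I\geq\frac{3\sqrt3}{4\sqrt p},\qquad
\text{\rm(b)}\ \ \min_b\lambda_b\geq\beta I,\qquad
\text{\rm(c)}\ \ p|X|\leq0.68\,I,\qquad
\text{\rm(d)}\ \ \frac{p(p-1)}2\,Y\leq CI .
\]
\end{lemma}

Appendix~\ref{app:est} contains the proof. These estimates lead to the central inequality of the paper.

\begin{lemma}[Sharp Weighted Inequality]\label{lem:sharp}
Let $p\geq4$ be real and $B\geq2$. Every $\va\in\C^B$ with $\|\va\|_2=1$ satisfies
\begin{equation}\label{eq:sharp}
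\int|f_{\va}|^p\leq\sum_{b=1}^B\lambda_b|a_b|^2 .
\end{equation}
Equality holds if and only if $\va$ is a scalar multiple of $\vv(\omega)$ for some $\omega$.
\end{lemma}

We prove Lemma~\ref{lem:sharp} in Appendix~\ref{app:sharp}. By scaling, \eqref{eq:sharp} also holds whenever $\|\va\|_2\leq1$.

\section{Optimality of the DFT}\label{sec:opt}

\subsection{Line-of-Sight Channels}
Summing~\eqref{eq:sharp} over the rows of $\bA$ solves~\eqref{eq:O} for the uniform LoS model.

\begin{theorem}\label{thm:global}
Consider the uniform LoS model with $B\geq2$, and let $p\geq4$ be real. Every $\bA\in U(B;\C)$ satisfies
\[
\hat g_p(\bA)\leq\hat g_p(\bF_B)=B^{p/2}I_B .
\]
Equality holds if and only if $\bA=\mathbf P\bF_B\operatorname{diag}(\vv(\omega))$ for a complex permutation matrix $\mathbf P$ and some $\omega\in\mathbb R$.
\end{theorem}

Appendix~\ref{app:global} contains the proof. The set of optimal transforms is thus the same for all $p\geq4$.

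\begin{remark}
The bound also holds for overcomplete transforms $\bA\in\C^{M\times B}$ with $\bA^{\mathrm H}\bA=\mathbf I_B$, because the proof only needs rows of norm at most one and columns of norm one.
\end{remark}

\begin{remark}
For even $p\geq4$, the DFT stays optimal if independent white, circularly symmetric Gaussian noise of any power is added to $\vy$. The law of the transformed noise does not depend on $\bA$, and for a noise entry $n$, the moment $\E|u+n|^p$ is a polynomial in $|u|^2$ with nonnegative coefficients. The terms of order $0$ and $2$ contribute a constant, and Theorem~\ref{thm:global} applies to the others.
\end{remark}

\subsection{Multipath Channels with Arbitrary Angular Densities}
Lemma~\ref{lem:sharp} can be localized in angle. This shows that, for large arrays, a transform cannot gain over the DFT by favoring the more likely directions.

\begin{theorem}\label{thm:multipath}
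Let $p\geq4$ be real. In~\eqref{eq:model}, let $L$ and the joint law of the gains and frequencies be independent of $B$. Assume that $\E|\alpha_\ell|^p<\infty$ for all $\ell$ and that $(\Omega_1,\dots,\Omega_L)$ has a probability density. Then
\[
\lim_{B\to\infty}\ \max_{\bA\in U(B;\C)}\frac{\hat g_p(\bA)}{B^{p/2}}
=\lim_{B\to\infty}\frac{\hat g_p(\bF_B)}{B^{p/2}}
=I_\infty\sum_{\ell=1}^L\E|\alpha_\ell|^p,
\qquad I_\infty=\int_{-\infty}^{\infty}\Big|\frac{\sin\pi x}{\pi x}\Big|^p\mathrm dx .
\]
\end{theorem}

We prove Theorem~\ref{thm:multipath} in Appendix~\ref{app:multipath}. No independence between paths, or between gains and angles, is required. The theorem covers the multipath model of~\cite[Thm.~1]{taner}, users confined to a sector, and the model $\Omega_\ell=\pi\sin\Phi_\ell$ with independent uniform incidence angles, which~\cite{taner} mentions but does not analyze.

\subsection{Exponents Below Two}
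Small exponents put more weight on the slowly decaying sidelobes of $D$. To lower these sidelobes, we combine the two outermost antennas before taking a shorter DFT. For $B\geq3$, define the unitary matrix $\mathbf G_B$ by
\begin{equation}\label{eq:G}
\mathbf G_B\vy=\begin{bmatrix}\bF_{B-1}\big[(y_1+y_B)/\sqrt2,\ y_2,\dots,y_{B-1}\big]^{\mathrm T}\\[2pt](y_1-y_B)/\sqrt2\end{bmatrix}.
\end{equation}
This is a one-sample version of the folding used to build smooth localized bases~\cite{wickerhauser}.

\begin{theorem}\label{thm:small}
Consider the uniform LoS model and let $0<p<2$. There is a constant $\gamma_p>0$ such that, for all sufficiently large $B$,
\[
\hat g_p(\mathbf G_B)\leq\hat g_p(\bF_B)-\gamma_pB^{1-p/2}.
\]
In particular, the DFT does not minimize $\hat g_p$ for such $B$.
\end{theorem}

Appendix~\ref{app:small} contains the proof. We do not claim that $\mathbf G_B$ is optimal.

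\section{Conclusions}\label{sec:concl}
We have shown that the optimality of the DFT extends well beyond the $\ell^4$-norm and uniform angular frequencies. For every real $p\geq4$, the DFT is exactly optimal in the uniform LoS model and asymptotically optimal for multipath channels with any angular density. For $p<2$, it is suboptimal on large arrays. The exponents $2<p<4$ remain open, as does the form of the optimal transform for $p<2$.

\appendices

\section{Proofs of Section~\ref{sec:lp}}

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}
Write $\phi=\pi x/B$. Let $\cM=[-1,1]$ be the main lobe and $\cS=\{1<|x|\leq B/2\}$ the sidelobe region. The function $D$ is even. Since $|\tau_b|<1$, it decreases strictly from $1$ to $0$ on $[0,1]$. We use the following constants:
\[
\begin{array}{c|cccc}
 &\mu&\epsilon&\nu&\kappa\\\hline
B=3&1/3&0.058&2/27&1/2\\
B\geq4&\sqrt{2/27}&0.098&1/16&4/5
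\end{array}
\]

\subsubsection{Four basic bounds}
We first show that
\begin{equation}\label{eq:four}
|D|\leq\mu\ \text{ on }\cS,\qquad\int_\cS D^2\leq\epsilon,\qquad\int D^2h^2\leq\nu,\qquad h^2\leq\kappa(1-D)^2\ \text{ on }\cM .
\end{equation}

For $B=3$, we have $D=(1+2\cos2\phi)/3$. Hence $-1/3\leq D\leq0$ on $\cS$, and $\int_\cS D^2=\frac13-\frac{\sqrt3}{2\pi}<0.058$.

Let $B\geq4$, and note that $B\sin(\pi x/B)$ increases with $B$ for $B\geq2x>0$. For $1\leq x\leq2$, comparison with $B=4$ gives $|D|\leq u(1-2u^2)\leq\sqrt{2/27}$, where $u=\cos(\pi x/4)$. For $2\leq x\leq B/2$, we have $|D|\leq1/(B\sin(2\pi/B))\leq1/4<\mu$. On $\cM$, we have $D\geq\sin(\pi x)/(\pi x)$, so $\int_\cM D^2\geq\frac2\pi\operatorname{Si}(2\pi)>0.902$, where $\operatorname{Si}(2\pi)=1.418\ldots$ is the sine integral. This proves the first two bounds.

For the third, put $g=h/(B\sin\phi)$. Since $h(0)=0$, both $g^2$ and $h^2$ are trigonometric polynomials in $2\phi$ of degree less than $B$. Such a polynomial is orthogonal to $\cos2\pi x$, and its integral is the sum of its values at $x=0,\dots,B-1$. Also $g(0)=0$, because $h'(0)=0$. Therefore
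\[
\int D^2h^2=\int g^2\sin^2\pi x=\frac12\sum_{k=1}^{B-1}\frac{h(k)^2}{B^2\sin^2(\pi k/B)}\leq\frac1{2B^2\sin^2(\pi/B)}\leq\nu .
\]

For the fourth, let $V$ be uniform on $\{\pi\tau_1,\dots,\pi\tau_B\}$. Then $D(x)=\E\cos Vx$, and
\[
\sigma^2:=\int D'^2=\E V^2=\frac{\pi^2}3\Big(1-\frac1{B^2}\Big),\qquad
\frac{\E V^4}{\sigma^4}=\frac95-\frac{12}{5(B^2-1)}\leq1+\kappa .
\]
For $0<x\leq1$, the quantity $(1-\cos Vx)/V^2$ decreases in $|V|$. Chebyshev's sum inequality with weights $V^2$ thus gives
\[
\sigma^2+D''=\E\big[V^2(1-\cos Vx)\big]\leq(1+\kappa)\sigma^2(1-D).
\]
It follows that the function $1-D^2-D'^2/\sigma^2-\kappa(1-D)^2$, which vanishes at $0$, has derivative
\[
-2D'\big(D+D''/\sigma^2-\kappa(1-D)\big)\leq0\quad\text{on }[0,1].
\]
The patterns $D$, $D'/\sigma$, and $h$ are orthonormal, and evaluation at a point is a functional of norm one. Bessel's inequality now yields
\begin{equation}\label{eq:bessel}
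0\leq h^2\leq1-D^2-D'^2/\sigma^2\leq\kappa(1-D)^2\quad\text{on }\cM,
\end{equation}
which completes the proof of~\eqref{eq:four}.

\subsubsection{Part (a) and two main-lobe integrals}
Since $\kappa\leq1$, \eqref{eq:bessel} implies
\begin{equation}\label{eq:slope}
2\sigma^2D(1-D)\leq D'^2\leq\sigma^2(1-D^2)\quad\text{on }\cM .
\end{equation}
Substituting $y=D(x)$ and then $y=e^{-u/p}$, we obtain
\[
\sqrt p\,I\geq\frac{2\sqrt p}\sigma\int_0^1\frac{y^p\,\mathrm dy}{\sqrt{1-y^2}}
=\frac2\sigma\int_0^\infty\frac{e^{-u}\,\mathrm du}{\sqrt{p(e^{2u/p}-1)}}\geq\frac{3\pi}{4\sigma}.
\]
The last step holds because the integrand increases with $p$, and it is an equality at $p=4$. Part (a) follows from $\sigma\leq\pi/\sqrt3$.

For $i=1,2$, let $m_i=\int_\cM D^{p-i}(1-D)^i$. The lower bound in~\eqref{eq:slope} gives $m_i\leq\frac{\sqrt2}\sigma\operatorname{Beta}(p+\frac12-i,\frac12+i)$. Moreover,
\[
\frac{\sqrt2}\sigma\operatorname{Beta}\big(p+\tfrac12,\tfrac12\big)=\frac{\sqrt2}\sigma\int_0^\infty\frac{e^{-pu}\,\mathrm du}{\sqrt{e^u-1}}\leq\frac1\sigma\sqrt{\frac{2\pi}p}\leq\frac{4\sqrt{2\pi}}{3\pi}\,I\leq1.064\,I .
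\]
The recursion for the beta function and $p\geq4$ now give
\begin{equation}\label{eq:m}
p\,m_1\leq\frac{1.064\,p}{2p-1}\,I\leq0.608\,I,\qquad
\frac{p(p-1)}2\,m_2\leq\frac{1.064\cdot3p(p-1)}{2(2p-1)(2p-3)}\,I\leq0.55\,I .
\end{equation}

\subsubsection{Part (b)}
We start with the outermost antenna, for which $\pi\tau_Bx=\pi x-\phi$. The identity $\sin\pi x=BD\sin\phi$ and its derivative give
\[
\cos(\pi x-\phi)=D\,(\cos^2\phi+B\sin^2\phi)+\frac B{2\pi}D'\sin2\phi .
\]
We integrate by parts, noting that $\sin2\phi$ vanishes at $x=\pm B/2$, and find
\[
d_B=\int|D|^p\Big(\cos^2\phi+B\sin^2\phi-\frac{\cos2\phi}p\Big)\geq\Big(1-\frac1p\Big)I .
\]
Hence $\lambda_B\geq I/2$.

Next we show that $d_b\geq d_B$ for all $b$. We have
\[
d_b-d_B=\int_{|\tau_b|}^{\tau_B}\Gamma(u)\,\mathrm du,\qquad \Gamma(u)=\int|D|^{p-2}D\,\pi x\sin(\pi ux).
\]
Let $0\leq u\leq1$. For $0\leq x\leq1$, we have $\sin\pi ux\geq u\sin\pi x$ and $\pi xD\geq\sin\pi x$. So the integrand of $\Gamma(u)$ is at least $uD^{p-2}\sin^2\pi x$ on $\cM$. On $\cS$, it is at least $-\frac\pi2|D|^{p-2}$, because $|D|\leq1/(2|x|)$.

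The value $D(3/4)$ equals $1/3$ for $B=3$ and lies in $[0.3,1/3]$ for $B\geq4$. Thus $D\geq\mu$ for $|x|\leq3/4$. Since $\int D^2\sin^2\pi x=1/2$, we also have
\[
\int_{|x|\leq3/4}D^2\sin^2\pi x\geq\frac12-\epsilon-\frac19\Big(\frac14-\frac1{2\pi}\Big)\geq0.489-\epsilon .
\]
Together, these bounds give
\[
\Gamma(u)\geq\mu^{p-4}\Big(u\,(0.489-\epsilon)-\frac\pi2\,\epsilon\Big).
\]
The right side is affine in $u$, so it suffices to check its sign at the midpoint of $[|\tau_b|,\tau_B]$. For $B\geq4$, the midpoint is at least $2/5$ (for $B=4$, use $|\tau_b|\geq1/4$), and $\frac25\cdot0.391>0.156>\frac\pi2\cdot0.098$. For $B=3$, it is at least $1/3$, and $\frac13\cdot0.431>0.14>\frac\pi2\cdot0.058$. Hence $\lambda_b\geq\lambda_B\geq I/2$.

For $B=3$, we can say more. As $\tau_2=0$ and $D\leq0$ on $\cS$, we have $d_2-I=\int|D|^{p-2}D(1-D)\leq m_1$. By~\eqref{eq:m}, $\lambda_2\leq1.304\,I$. Then~\eqref{eq:trace} gives $\lambda_3=(3I-\lambda_2)/2\geq\frac56I$.

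\subsubsection{Part (c)}
By~\eqref{eq:four} and the Cauchy--Schwarz inequality,
\[
|X|\leq\sqrt\kappa\,m_1+\mu^{p-3}\int_\cS|D|\,|Dh|\leq\sqrt\kappa\,m_1+\mu^{p-3}\sqrt{\epsilon\nu}.
\]
The function $p^{3/2}\mu^{p-3}$ decreases for $p\geq4$. Part (a) and~\eqref{eq:m} therefore give
\[
\frac{p|X|}I\leq0.608\sqrt\kappa+\frac{32}{3\sqrt3}\,\mu\sqrt{\epsilon\nu}.
\]
This is at most $0.430+0.135$ for $B=3$ and at most $0.544+0.132$ for $B\geq4$. Both sums are below $0.68$.

\subsubsection{Part (d)}
Put $\gamma=\mu^{p-4}\in(0,1]$. We have $|D|^{p-2}\leq\gamma D^2$ on $\cS$ and $D^{p-2}\leq\gamma D^2+(1-\gamma)D^{p-2}$ on $\cM$. By~\eqref{eq:four}, $Y\leq\gamma\nu+(1-\gamma)\kappa m_2$. Part (a) and~\eqref{eq:m} then give
\begin{equation}\label{eq:Y}
\frac{p(p-1)Y}{2I}\leq\frac{16\nu}{\sqrt3}\,G\gamma+0.55\,\kappa(1-\gamma),\qquad G=\frac{p^{3/2}(p-1)}{24}.
\end{equation}
As a function of $p$, $\ln G$ is concave, with value $0$ and slope $17/24$ at $p=4$.

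For $B=3$, we have $G\gamma\leq1$ because $17/24<\ln3$. So~\eqref{eq:Y} is at most $0.685+0.275=0.96$.

For $B\geq4$, the concave function $\ln(G\sqrt\gamma)$ has derivative $\frac3{2p}+\frac1{p-1}-\frac14\ln\frac{27}2$. This is below $0.058$ at $p=4$ and negative at $p=4.5$, so $G\sqrt\gamma\leq e^{0.029}<1.03$. Hence~\eqref{eq:Y} is at most
\[
0.6\sqrt\gamma+0.44(1-\gamma)\leq0.44+\frac{0.6^2}{4\cdot0.44}<0.645 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}
Put $r=p-2\geq2$, and define
\[
Q(f_{\va},f_{\va'})=\sum_{b=1}^B\lambda_ba_b\overline{a'_b},\qquad\delta(f)=Q(f,f)-\int|f|^p .
\]
A pattern is real exactly when $a_{B+1-b}=\overline{a_b}$ for all $b$. Since the weights are symmetric, $Q$ is a real symmetric bilinear form on real patterns. By~\eqref{eq:weights},
\begin{equation}\label{eq:QD}
Q(f,D)=\frac p2\int|D|^rDf-\frac r2\,If(0).
\end{equation}
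By the Cauchy--Schwarz inequality, a unit pattern $f_{\va}$ has $\max|f_{\va}|\leq1$, with equality exactly when $\va$ is a multiple of some $\vv(\omega)$. In that case $\delta(f_{\va})=0$ by~\eqref{eq:trace}. We must show that $\delta>0$ for all other unit patterns.

\subsubsection{A worst-case real pattern}
Let $f$ be any minimizer of $\delta$ on the compact set of real unit patterns. Then $\delta(f)\leq\delta(D)=0$. Translations and sign changes preserve $\delta$, so we may assume that
\[
c:=f(0)=\max|f|>0 .
\]
Suppose that $c<1$; we will derive a contradiction. Write $f=cD+sh$ with $s=\sqrt{1-c^2}$. Then $h$ is a real unit pattern with $h(0)=h'(0)=0$. It is orthogonal to $D$ and $D'$, so $B\geq3$ and Lemma~\ref{lem:est} applies. Set
\[
w=c^r,\qquad\Theta=\frac{1-c^r}{1-c^2}.
\]
Lemma~\ref{lem:est}(b) and $\delta(f)\leq0$ give
\begin{equation}\label{eq:peak}
\beta I\leq Q(f,f)\leq\int|f|^p\leq w .
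\end{equation}
Writing $c=e^{-\eta}$ and using $r\geq2$, we also have
\begin{equation}\label{eq:Theta}
\Theta=c^{r/2-1}\,\frac{\sinh(r\eta/2)}{\sinh\eta}\geq\frac r2\,c^{r/2-1}.
\end{equation}

\subsubsection{The optimality condition}
There is a Lagrange multiplier $\xi$ such that
\[
Q(f,g)-\frac p2\int|f|^rfg=\xi\int fg
\]
for all real patterns $g$. The choice $g=f$ gives $\xi=\delta(f)-\frac r2\int|f|^p$. The choice $g=D$ and~\eqref{eq:QD} then give
\begin{equation}\label{eq:EL}
2c\,\delta(f)=\int\Big[pDf\big(|D|^r-|f|^r\big)-rc\big(|D|^p-|f|^p\big)\Big].
\end{equation}
Expanding $Q(f,f)$ with~\eqref{eq:QD} and dropping the term $s^2Q(h,h)\geq0$, we also obtain
\begin{equation}\label{eq:expand}
\delta(f)\geq c^2I+pcsX-\int|f|^p .
\end{equation}
Let $t\in[0,1]$, and add $tc$ times~\eqref{eq:expand} to~\eqref{eq:EL}. Ignoring the finitely many zeros of $D$, we can write the result as
\begin{equation}\label{eq:kint}
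0\geq(2+t)c\,\delta(f)\geq\int|D|^p\,k(f/D),
\end{equation}
where
\[
k(u)=pu(1-|u|^r)-rc(1-|u|^p)+tc\big[c^2+pc(u-c)-|u|^p\big].
\]

We bound $k$ from below by a parabola. With $Z=(1+tc^2)\Theta-rw$, direct calculation gives
\[
k(c)=cs^2(\Theta+Z),\qquad k'(c)=ps^2Z,\qquad
k''(u)=-p(p-1)|u|^{r-1}\big[r\operatorname{sgn}u-(r-t)c|u|\big].
\]
The function $k''$ is nonnegative for $u\leq0$ and attains its minimum at $u=(r-1)/((r-t)c)$. Bernoulli's inequality gives $\big(\frac{r-t}{r-1}\big)^{r-1}\geq2-t$, so for all real $u$,
\[
k''(u)\geq-p(p-1)\Big(\frac{r-1}{(r-t)c}\Big)^{r-1}\geq-\frac{p(p-1)\,c}{(2-t)\,w}.
\]
Now apply Taylor's theorem at $u=c$ in~\eqref{eq:kint}, where $f/D-c=sh/D$. After dividing by $cs^2I$ and using Lemma~\ref{lem:est}(d), we arrive at
\begin{equation}\label{eq:key}
\Theta+Z\Big(1+\frac sc\cdot\frac{pX}I\Big)\leq\frac{C}{(2-t)\,w}\qquad\text{for every }t\in[0,1].
\end{equation}
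We distinguish two cases, and in each we find a $t$ for which~\eqref{eq:key} fails.

\subsubsection{The case $rw>\Theta$}
Choose $t=(rw/\Theta-1)/c^2$, so that $Z=0$. By~\eqref{eq:Theta}, $1<rw/\Theta\leq2c^{p/2}$. Hence $c^p>1/4$. Since $c^2\geq c^{p/2}$, we also get $0<t\leq2-c^{-p/2}\leq1$, so this choice of $t$ is admissible. Now~\eqref{eq:key} and~\eqref{eq:Theta} imply
\[
C\geq(2-t)\,w\Theta\geq\frac r2\,c^{p-4}\geq\frac{p-2}2\,4^{-(p-4)/p}.
\]
The last expression equals $1$ at $p=4$. Its logarithmic derivative $\frac1{p-2}-\frac{4\ln4}{p^2}$ is positive, because $p^2\geq8(p-2)$. Thus $C\geq1$, a contradiction.

\subsubsection{The case $rw\leq\Theta$}
Choose $t=0$, so that $Z\geq0$. Let $w_p=3\sqrt3/(8\sqrt p)$, so $w_4=0.3247\ldots$. By~\eqref{eq:peak} and Lemma~\ref{lem:est}(a),
\[
w\geq2\beta w_p\geq w_p .
\]
Since $p/4\leq e^{(p-4)/4}\leq w_4^{-(p-4)}$, we have $w_p\geq w_4^{r/2}$. Hence $c^2\geq w_4$, and so $c/s>0.69$. By Lemma~\ref{lem:est}(c), the factor multiplying $Z$ in~\eqref{eq:key} is positive. Using~\eqref{eq:Theta} and $3/2-1/r\geq1$, we conclude that
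\[
C\geq2w\Theta\geq r\,w^{3/2-1/r}\geq2\beta\,\Psi(p),\qquad\Psi(p)=r\,w_p^{3/2-1/r}.
\]
The function $\Psi$ increases for $p\geq4$, because $\ln w_4>-1.125$ and
\[
r^2\,\frac{\Psi'(p)}{\Psi(p)}=\frac r4+\frac{2r}p+\ln w_4-\frac12\ln\frac p4\geq\frac r4+1-1.125-\frac{r-2}8>0 .
\]
Therefore $C\geq2\beta\Psi(4)=4\beta w_4$. This exceeds $1.08$ for $B=3$ and $0.649$ for $B\geq4$, again a contradiction.

It follows that every real minimizer has $\max|f|=1$ and hence $\delta(f)=0$. So $\delta\geq0$ on real unit patterns, with equality only if $\max|f|=1$.

\subsubsection{Complex patterns}
Let $f$ be a unit pattern that is neither real nor purely imaginary. Write $f=\sqrt\theta\,g_1+j\sqrt{1-\theta}\,g_2$ with real unit patterns $g_1,g_2$ and $0<\theta<1$. Then
\[
Q(f,f)=\theta Q(g_1,g_1)+(1-\theta)Q(g_2,g_2),\qquad|f|^2=\theta g_1^2+(1-\theta)g_2^2 .
\]
Convexity of $u\mapsto u^{p/2}$ gives $\delta(f)\geq\theta\delta(g_1)+(1-\theta)\delta(g_2)\geq0$. If $\delta(f)=0$, then $\delta(g_1)=0$, and strict convexity forces $g_1^2=g_2^2$. In that case $\max|f|=\max|g_1|=1$. \qed

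\section{Proofs of Section~\ref{sec:opt}}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
The rows and columns of $\bA$ have unit norm. By~\eqref{eq:rows}, Lemma~\ref{lem:sharp}, and~\eqref{eq:trace},
\[
\hat g_p(\bA)\leq B^{p/2-1}\sum_{b=1}^B\lambda_b\sum_{i=1}^B|A_{i,b}|^2=B^{p/2}I_B .
\]
Equality holds exactly when each row is a unimodular multiple of some $\vv(\omega_i)^{\mathrm T}/\sqrt B$. Two such rows are orthogonal exactly when their frequencies differ, modulo $2\pi$, by a nonzero multiple of $2\pi/B$. The $B$ frequencies therefore form a shifted DFT grid, which gives the stated family. \qed

\subsection{Proof of Theorem~\ref{thm:multipath}}\label{app:multipath}
Put $\mathbf z(\omega)=\bA\vv(\omega)/\sqrt B$, which is a unit vector, and let $T_{\bA}(\omega)=\|\mathbf z(\omega)\|_p^p\in[0,1]$. The bound $|D|\leq\min\{1,1/(2|x|)\}$ for $|x|\leq B/2$ and dominated convergence show that $I_B\to I_\infty$.

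\subsubsection{One path}
We claim that every nonnegative $\rho\in L^1(0,2\pi)$ satisfies
\begin{equation}\label{eq:onepath}
\limsup_{B\to\infty}\ \max_{\bA}\int_0^{2\pi}\rho\,T_{\bA}\,\mathrm d\omega\leq I_\infty\int_0^{2\pi}\rho\,\mathrm d\omega=\lim_{B\to\infty}\int_0^{2\pi}\rho\,T_{\bF_B}\,\mathrm d\omega .
\end{equation}
The function $T_{\bF_B}$ has period $2\pi/B$ and mean $I_B$. This gives the equality for continuous $\rho$, and then for all $\rho$ by approximation in $L^1$.

For the inequality, let $R$ be a trigonometric polynomial of degree $K$ with $|R|\leq1$, and put $N=B+2K$. For each row $\va_i^{\mathrm T}$ of $\bA$, the product $e^{jK\omega}R(\omega)\,\va_i^{\mathrm T}\vv(\omega)$ is a polynomial in $e^{j\omega}$ with a coefficient vector $\tilde\va_i\in\C^N$. Parseval's identity gives $\|\tilde\va_i\|_2\leq1$. Since the columns of $\bA$ are orthonormal,
\[
\sum_{i=1}^B|\tilde a_{i,b}|^2\leq\frac1{2\pi}\int_0^{2\pi}|R|^2\,\mathrm d\omega\qquad\text{for }b=1,\dots,N .
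\]
Apply~\eqref{eq:sharp} in dimension $N$ to each $\tilde\va_i$ and sum over $i$. The weights are positive and add up to $NI_N$, so
\begin{equation}\label{eq:local}
\int_0^{2\pi}|R|^p\,T_{\bA}\,\mathrm d\omega\leq(N/B)^{p/2}I_N\int_0^{2\pi}|R|^2\,\mathrm d\omega .
\end{equation}
Take matrices of growing size that attain the upper limit in~\eqref{eq:onepath}. Along a subsequence, $T_{\bA}$ converges weak-$*$ in $L^\infty$ to some $T$. Letting $B\to\infty$ in~\eqref{eq:local} gives
\[
\int_0^{2\pi}|R|^p\,T\,\mathrm d\omega\leq I_\infty\int_0^{2\pi}|R|^2\,\mathrm d\omega .
\]
Now let $R$ run through the Fej\'er means of the indicator of a measurable set $E$. These lie in $[0,1]$ and converge to the indicator almost everywhere, so $\int_ET\,\mathrm d\omega\leq I_\infty|E|$. Thus $T\leq I_\infty$ almost everywhere, which proves~\eqref{eq:onepath}.

\subsubsection{Several paths}
For complex numbers $u_1,\dots,u_L$, comparison with the term of largest modulus gives
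\[
\bigg|\,\Big|\sum_\ell u_\ell\Big|^p-\sum_\ell|u_\ell|^p\bigg|\leq C_{p,L}\sum_{\ell\neq m}|u_\ell|^{p-1}|u_m|,
\]
where $C_{p,L}$ depends only on $p$ and $L$. We apply this to $u_\ell=\alpha_\ell z_i(\Omega_\ell)$, sum over $i$, and take expectations:
\begin{equation}\label{eq:cross}
\bigg|\frac{\hat g_p(\bA)}{B^{p/2}}-\sum_\ell\E\big[|\alpha_\ell|^pT_{\bA}(\Omega_\ell)\big]\bigg|
\leq C_{p,L}\sum_{\ell\neq m}\E\big[|\alpha_\ell|^{p-1}|\alpha_m|\,S_{\bA}(\Omega_\ell,\Omega_m)\big].
\end{equation}
Here $S_{\bA}(\omega,\omega')=\sum_i|z_i(\omega)|^{p-1}|z_i(\omega')|$ lies in $[0,1]$. Each $z_i$ has mean square $1/B$, so the mean of $S_{\bA}$ over $[0,2\pi)^2$ is at most $B^{-1/2}$.

Each expectation on the right of~\eqref{eq:cross} integrates $S_{\bA}$ against a fixed measure. This measure is finite by H\"older's inequality, and it is absolutely continuous because the frequencies have a joint density. Truncating its density shows that the expectation tends to zero, uniformly in $\bA$. In the same way, $\E[|\alpha_\ell|^pT_{\bA}(\Omega_\ell)]=\int_0^{2\pi}\rho_\ell T_{\bA}\,\mathrm d\omega$ for a fixed $\rho_\ell\geq0$ with integral $\E|\alpha_\ell|^p$. Applying~\eqref{eq:onepath} to $\rho=\sum_\ell\rho_\ell$ completes the proof. \qed

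\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}
Put $N=B-1$ and $\eta=\sqrt2-1$, and define
\[
W_u(\omega,\psi)=\big|\cot(\omega/2)\sin\psi+u\cos\psi\big| .
\]
Summing a geometric series shows that, up to a shift in $\omega$, each entry of $\bF_B\vv(\omega)$ has modulus $B^{-1/2}W_1(\omega,N\omega/2)$. Likewise, by~\eqref{eq:G}, each of the first $N$ entries of $\mathbf G_B\vv(\omega)$ has modulus $N^{-1/2}W_\eta(\omega,N\omega/2)$, up to a shift. The last entry has mean square one, so its $p$th moment is at most one. With $H=W_1^p-W_\eta^p$ and $N^{1-p/2}\leq B^{1-p/2}$, we obtain
\begin{equation}\label{eq:gap}
\hat g_p(\bF_B)-\hat g_p(\mathbf G_B)\geq\frac{B^{1-p/2}}{2\pi}\int_0^{2\pi}H(\omega,N\omega/2)\,\mathrm d\omega-1 .
\end{equation}
The function $H$ is continuous on $(0,2\pi)\times\mathbb R$ and periodic in $\psi$. Its modulus is bounded by a constant multiple of $1+|\cot(\omega/2)|^{\max\{p-1,0\}}$, which is integrable because $p<2$. Small neighborhoods of $\omega=0$ and $\omega=2\pi$ thus contribute arbitrarily little, uniformly in $N$. Elsewhere $H$ is uniformly continuous, so the fast variable averages out as $N\to\infty$. The integral in~\eqref{eq:gap} therefore tends to
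\[
\frac1{2\pi}\int_0^{2\pi}|\cos\psi|^p\,\mathrm d\psi\cdot\int_0^{2\pi}\Big[\big(\cot^2\tfrac\omega2+1\big)^{p/2}-\big(\cot^2\tfrac\omega2+\eta^2\big)^{p/2}\Big]\mathrm d\omega .
\]
This limit is positive because $\eta<1$. Since $B^{1-p/2}\to\infty$, the theorem follows. \qed

\end{document}
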